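\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\nunif}{n_{\mathrm{unif}}}
\newcommand{\nany}{n_{\mathrm{any}}}
\newcommand{\ncert}{n_{\mathrm{cert}}}

\title{What Does a Certificate Cost in Bandits with Noncompliance?\\
\large A Hierarchy of Exponents for Safe Treatment Deployment}
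\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under noncompliance, treatment means are recovered by inverting an unknown compliance matrix $P$. The BRACE algorithm first certifies a bound on $\norm{P^{-1}}_\infty$, and its stated sample complexity is linear in the number $K$ of treatments, up to logarithms. We study what such assurance must cost in the one-context square model. Let $L$ bound $\norm{P^{-1}}_\infty$, let $\Delta\le 1/20$ be a fixed gap, and require the learner to remain correct, for every $P$, when treatment homogeneity fails by at most $\rho$.

Under uniform exploration the cost moves in steps. If $\Delta/\rho=L^\beta$ for a noninteger $\beta>1$ and $L$ is a large enough constant, then $K^{1+1/\lfloor\beta\rfloor}$ rounds are necessary and sufficient up to logarithmic factors, although $\mathcal O(K\log K)$ rounds suffice to find the best treatment. For arbitrary adaptive designs we prove a lower bound with exponent $1+1/(2^{\lfloor\beta\rfloor}-1)$, which is tight for $\beta<2$. When $L\ge256$, every fixed $\rho>0$ forces an exponent above one. Under exact homogeneity, the best uniformly exploring procedure that certifies before it inverts needs $K\exp\bigl((1+o(1))\sqrt{2\log K\log L}\bigr)$ rounds when $L\to\infty$ and $L=K^{o(1)}$. The upper bounds are attained by a variant of BRACE with a smaller confidence radius.
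\end{abstract}

\section{Introduction}

In an ordinary bandit with a given gap, finding the best arm and knowing that one has found it have about the same worst-case cost. Noncompliance can separate the two. The learner issues a recommendation $Z$, the unit takes a treatment $X$, and the treatment means $\mu$ are obtained from the recommendation means $g$ by solving $g=P\mu$. An error in this equation can be amplified by the factor
\[
L(P):=\norm{P^{-1}}_\infty .
\]
A learner who wants protection against such errors needs evidence that $L(P)$ is not large.

Della Penna~\cite{brace} builds this requirement into an algorithm. BRACE explores uniformly and abstains until it has a valid upper bound on $L(P)$. With one context, Theorem~6.3 of that paper states that $\tilde{\mathcal O}(KL^2/\Delta^2)$ rounds identify the best of $K$ treatments, where $L(P)\le L$ and $\Delta$ is the gap. The guarantee assumes that treatment effects are exactly homogeneous across compliance types, and the paper recommends sensitivity analysis when that assumption is in doubt. We show that the linear dependence on $K$ is compatible neither with this way of using a certificate nor, in the worst case, with any fixed allowance for heterogeneity.

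It helps to distinguish three tasks:
\begin{enumerate}[leftmargin=2em]
    \item \textbf{Finding:} name the best treatment whenever $P$ happens to be well conditioned;
    \item \textbf{Certifying:} report an upper bound on $L(P)$ that is valid for every $P$;
    \item \textbf{Deploying:} name a treatment or abstain, and rarely be wrong, for every $P$ and every violation of homogeneity of size at most $\rho$.
\end{enumerate}
The first task has near-linear cost in $K$. The other two are governed by the exponents $2,\frac32,\frac43,\dots$ under uniform exploration.

\subsection*{Why the Cost Moves in Steps}

Suppose each recommendation is issued $N$ times. A row of $P$ can then hide a perturbation spread over somewhat more than $N$ treatments. The means of those treatments are identified through other rows, which can hide perturbations in turn. Each generation multiplies the number of treatments involved by about $N$ and the inverse norm by about $L$. Thus $j$ generations fit when $N^j$ is somewhat smaller than $K$, and the learner cannot then tell an inverse norm of $L$ from one of order $L^{j+1}$. In the second case a violation of size $\rho$ can move a treatment mean by about $\rho L^{j+1}$.

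We turn this picture into four results. All concern one context, and the lower bounds take $\Delta\le1/20$.
\begin{enumerate}[leftmargin=2em]
    \item Under uniform exploration, with fixed $L\ge128$ and $16(L+1)^j\le\Delta/\rho\le2(L/128)^{j+1}$, safe deployment takes $K^{1+1/j}$ rounds up to logarithmic factors (Corollary~\ref{cor:hierarchy}).
    \item In the same range, every adaptive design needs $K^{1+1/(2^j-1)}$ rounds up to logarithmic factors. This is tight for $j=1$. We do not determine the adaptive exponent for $j\ge2$.
    \item For $L\ge2048$, a certificate as accurate as that of BRACE costs $\tilde\Theta(K^2L^2)$ rounds under the best adaptive design (Corollary~\ref{cor:brace}). BRACE is nearly optimal for this task.
    \item Under exact homogeneity, a less accurate certificate serves better. For $L\to\infty$ with $L=K^{o(1)}$, we find the optimal cost of uniformly exploring certify-then-invert procedures, including the constant in the exponent (Corollary~\ref{cor:exact}).
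\end{enumerate}

\section{Related Literature}

\paragraph{Bandits with noncompliance.}
Della Penna, Reid, and Balduzzi~\cite{dellapenna2016} study bandits with observed compliance, and Kallus~\cite{kallus2018} gives the instrumental-variable formulation. Zhao et al.~\cite{zhao2024} prove upper and lower bounds for pure exploration in a linear structural model with exactly valid instruments. Our model and our notion of certification come from~\cite{brace}. Our lower bounds have a different source from the usual ones: the gap is constant, and the difficulty lies in verifying the conditioning of the first stage.

\paragraph{Imperfect instruments.}
Allowing a bounded violation of the identifying equation follows Conley, Hansen, and Rossi~\cite{conley2012} and Armstrong and Koles\'ar~\cite{armstrong2021}. In fixed dimension the factor that converts a violation into bias can be estimated at the parametric rate. We study its cost as the number of treatments grows. Other work on multiple treatments drops homogeneity altogether~\cite{song2024} or allows some instruments to be invalid~\cite{mei2026}.

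\paragraph{Intervals from residuals.}
Our treatment intervals bound the empirical residual at the true parameter, as in Anderson and Rubin~\cite{anderson1949}, and multiply it by an empirical sensitivity, as in Gautier and Tsybakov~\cite{gautier2011}. We claim no novelty for that device. Our contribution is to show how large the sensitivity can be and that, under uniform exploration, no valid substitute is much smaller in the worst case. Higher-order expansions of a plug-in inverse also appear in the analysis of Markov decision processes by Li et al.~\cite{li2020}.

\paragraph{Tolerant testing.}
Estimating the $\ell_1$ distance to a known distribution on $K$ points takes about $K/\log K$ samples~\cite{valiant2011,jiao2018}, and Canonne et al.~\cite{canonne2022} determine the dependence on both tolerances. This is the closest technical work. Our case $j=1$ is essentially a hard instance of their problem hidden in one row of $P$. We use the standard comparison of Poisson mixtures by moment matching~\cite{wu2020}, and we place atoms at scaled squares as in \v{S}palek's dual polynomial for OR~\cite{spalek2008}. The new step is to compose such instances through matrix inversion, so that their effects multiply.

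\section{Model, Tolerance, and Certificates}

We use the square model of~\cite{brace} with one context and $K\ge2$. Units are i.i.d., each with a compliance type $C:[K]\to[K]$ and potential rewards $Y(1),\dots,Y(K)\in[0,1]$. Their joint law is the \emph{environment}. At round $t$ the learner chooses $Z_t$ from its history and private randomness, and observes $X_t=C_t(Z_t)$ and $Y_t=Y_t(X_t)$. Write
\[
P_{zx}=\Pbb(C(z)=x),\qquad g_z=\E[Y(C(z))],\qquad \mu_x=\E[Y(x)].
\]
For a matrix, $\norm{\cdot}_\infty$ is the largest absolute row sum. We set $L(P)=\infty$ for singular $P$, so that always
\begin{equation}\label{eq:variational}
1/L(P)=\min_{\norm{u}_\infty=1}\norm{Pu}_\infty .
\end{equation}

\begin{assumption}[$\rho$-homogeneity]\label{asm:hom}
For all $x,x'\in[K]$,
\[
\bigl|\E[Y(x)-Y(x')\mid C]-(\mu_x-\mu_{x'})\bigr|\le\rho\qquad\text{a.s.}
\]
\end{assumption}

The case $\rho=0$ is Assumption~4.1 of~\cite{brace}. We call such environments \emph{homogeneous}.

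\begin{lemma}[Approximate identification]\label{lem:id}
Under Assumption~\ref{asm:hom}, $\norm{g-P\mu}_\infty\le\rho$.
\end{lemma}

\begin{proof}
Let $f_x(C)=\E[Y(x)\mid C]-\mu_x$. Then $\E f_1(C)=0$ and $\abs{f_x(C)-f_1(C)}\le\rho$. The claim follows from $g_z-(P\mu)_z=\E[f_{C(z)}(C)-f_1(C)]$.
\end{proof}

A procedure may stop at any time and deploy a treatment. It is \emph{$\rho$-safe} if, in every $\rho$-homogeneous environment, it deploys a suboptimal treatment with probability at most $1/10$. A \emph{strength certificate} is a statistic $U\in[0,\infty]$ with $\Pbb(U\ge L(P))\ge9/10$ in every homogeneous environment.

Let $\Mc(K,L,\Delta)$ be the class of homogeneous environments with $L(P)\le L$ in which one treatment mean exceeds all others by at least $\Delta>0$. Define $\nany$ as the least $n$ for which some $\rho$-safe procedure deploys the best treatment by round $n$ with probability at least $2/3$ throughout $\Mc(K,L,\Delta)$. Define $\nunif$ in the same way for \emph{uniform exploration}, meaning that the $Z_t$ are independent and uniform on $[K]$. Clearly $\nany\le\nunif$.

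\begin{remark}[What the definitions ask]
Speed is required only where the model is exactly right and well conditioned. Elsewhere the procedure may abstain forever. It may also be tuned to $L$ and $\Delta$, provided that it stays safe when those guesses are wrong.
\end{remark}

\section{BRACE with a Smaller Radius}

BRACE controls each empirical compliance row in $\ell_1$, with a radius of order $\sqrt{K/N}$ after $N$ uses. We control it in only two fixed directions.

Let phase $r\ge0$ end when every recommendation has been issued at least $N_r=2^r$ times. Compute the empirical matrix $\hat P_r$ and the empirical means $\hat g_r$ from the first $N_r$ uses of each recommendation, and put
\[
\hat L_r=L(\hat P_r),\qquad
b_r=\sqrt{\frac{2\log\bigl(8K(r+1)^2/\delta\bigr)}{N_r}}.
\]
When $\hat P_r$ is invertible, let $\hat\mu_r=\hat P_r^{-1}\hat g_r$ and $c_r=\hat L_r(\rho+b_r)$.

\begin{center}
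\fbox{%
\begin{minipage}{0.95\linewidth}
\textbf{Algorithm 1: BRACE with a smaller radius}\smallskip

\textbf{Input:} tolerance $\rho\ge0$ and confidence $\delta\in(0,1/10]$.
\begin{enumerate}[leftmargin=1.5em]
    \item Explore uniformly.
    \item At the end of phase $r$, call the phase \emph{certified} if $\hat L_rb_r\le1/2$. Report $U_r=2\hat L_r$ if it is certified and $U_r=\infty$ otherwise.
    \item If the phase is certified and some $x$ has $\hat\mu_{r,x}-\hat\mu_{r,x'}>2c_r$ for all $x'\ne x$, deploy $x$.
\end{enumerate}
\end{minipage}}
\end{center}

The algorithm does not use $L$ or $\Delta$. Throughout, we use the standard representation in which each recommendation has its own independent i.i.d.\ list of pairs $(X,Y)$, and its $i$th use reveals the $i$th pair.

\section{Theoretical Guarantees}

We first check that the smaller radius is valid.

\begin{proposition}[Validity]\label{prop:valid}
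In every $\rho$-homogeneous environment, with probability at least $1-\delta$, every certified phase satisfies $L(P)\le U_r$ and $\norm{\hat\mu_r-\mu}_\infty\le c_r$. In particular, Algorithm~1 is $\rho$-safe.
\end{proposition}

\begin{proof}
Fix a minimizer $u$ in~\eqref{eq:variational}. The variables $u_X$ and $Y-\mu_X$ lie in $[-1,1]$. By Hoeffding's inequality, an average of $N_r$ copies of either one deviates from its mean by more than $b_r$ with probability at most $\delta/(4K(r+1)^2)$. A union bound and Lemma~\ref{lem:id} give, with probability at least $1-\delta$ and for all $r$,
\[
\frac1{\hat L_r}\le\norm{\hat P_ru}_\infty\le\frac1{L(P)}+b_r,
\qquad
\norm{\hat g_r-\hat P_r\mu}_\infty\le\rho+b_r.
\]
In a certified phase $b_r\le1/(2\hat L_r)$, so the first bound gives $L(P)\le2\hat L_r$. The second controls $\hat\mu_r-\mu=\hat P_r^{-1}(\hat g_r-\hat P_r\mu)$.
\end{proof}

It remains to bound $\hat L_r$. When $N_r\ll K$ the sampling error need not be small in $\norm{\cdot}_\infty$, but its powers can be.

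\begin{lemma}[Powers of an average]\label{lem:powers}
Let $H$ be the average of $N$ independent mean-zero square matrices $B_i$ with $\norm{B_i}_\infty\le\lambda$. Let $G$ be a fixed matrix whose rows have Euclidean length at most one. For every index $x$, integer $k\ge1$, and $q>0$ with $q+k\le N$,
\[
\Pbb\Bigl(\norm{e_x^\top H^kG}_2>\bigl(e\lambda\sqrt{(q+k)/N}\bigr)^k\Bigr)\le e^{-q}.
\]
\end{lemma}

\begin{proof}
Let $p=\lceil q/k\rceil$ and $s=pk\in[q,q+k]$. Expand $\norm{e_x^\top H^kG}_2^{2p}$ as an average over index sequences in $[N]^{2s}$. Each term is a product of $p$ inner products between vectors of the form $e_x^\top B_{i_1}\cdots B_{i_k}G$. Such a vector has length at most $\lambda^k$, so the term is at most $\lambda^{2s}$ in absolute value.

If an index $i$ occurs exactly once, the term is linear in $B_i$ and has mean zero. Every other sequence uses at most $s$ distinct indices, and there are at most $\binom Ns s^{2s}\le(eNs)^s$ such sequences. Hence
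\[
\E\norm{e_x^\top H^kG}_2^{2p}\le(e\lambda^2s/N)^s.
\]
Markov's inequality bounds the stated probability by $e^{-s}\le e^{-q}$.
\end{proof}

Let $P^{(i)}$ be the matrix whose row $z$ indicates the treatment taken at the $i$th use of $z$. If $L(P)\le L$, the lemma applies with $\lambda=L+1$ to
\begin{equation}\label{eq:H}
B_i=P^{-1}P^{(i)}-I,\qquad H=P^{-1}\hat P_r-I.
\end{equation}
Since $\hat P_r=P(I+H)$, the condition $\norm{H^j}_\infty\le1/2$ makes $\hat P_r$ invertible, with
\begin{equation}\label{eq:inverse}
\hat P_r^{-1}=\bigl(I-(-H)^j\bigr)^{-1}\sum_{k=0}^{j-1}(-H)^kP^{-1},
\qquad
\bigl\lVert\bigl(I-(-H)^j\bigr)^{-1}\bigr\rVert_\infty\le2.
\end{equation}

\begin{proposition}[Size of the empirical inverse]\label{prop:inverse}
Let $L(P)\le L$ and let $j\ge1$ be an integer. If
\begin{equation}\label{eq:N}
N_r\ge4e^2(L+1)^2\bigl(j+\log(K/\delta)\bigr)K^{1/j},
\end{equation}
then $\hat L_r<2(L+1)^j$ with probability at least $1-\delta$.
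\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:powers} to each row with $G=I$, $k=j$, and $q=\log(K/\delta)$. With probability at least $1-\delta$, every row of $H^j$ has Euclidean length at most $2^{-j}K^{-1/2}$, and so $\norm{H^j}_\infty\le1/2$. Since $\norm{H}_\infty\le L+1$, equation~\eqref{eq:inverse} gives
\[
\hat L_r\le2L\sum_{k<j}(L+1)^k=2(L+1)^j-2.\qedhere
\]
\end{proof}

\begin{theorem}[Time to deployment]\label{thm:upper}
Consider a $\rho$-homogeneous environment with $L(P)\le L$ and gap at least $\Delta$. Let $j\ge1$ be an integer with $16(L+1)^j\rho\le\Delta$, and put $\ell=j+\log(KL/(\delta\Delta))$. With probability at least $1-3\delta$, Algorithm~1 deploys the best treatment within
\[
\mathcal O\!\left(\ell K\Bigl(L^2K^{1/j}+\frac{(L+1)^{2j}}{\Delta^2}\Bigr)\right)
\]
rounds. The implied constant is absolute.
\end{theorem}

\begin{proof}
Let $r$ be the first phase satisfying~\eqref{eq:N} and $b_r\le\Delta/(16(L+1)^j)$. Then $2KN_r$ has the stated order. By a Chernoff bound, phase $r$ ends by round $2KN_r$ except with probability $Ke^{-N_r/4}\le\delta$.

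On the event of Proposition~\ref{prop:inverse} we have $c_r<\Delta/4$, and in particular the phase is certified. On the event of Proposition~\ref{prop:valid}, no earlier phase deploys wrongly, and the best treatment leads at phase $r$ by at least $\Delta-2c_r>2c_r$.
\end{proof}

The next statement shows that the estimate is accurate long before the algorithm is guaranteed to stop.

\begin{proposition}[Finding the best treatment]\label{prop:find}
Consider a $\rho$-homogeneous environment with $L(P)\le L$ and gap at least $\Delta\ge16L\rho$. There is an absolute constant $C_1$ such that, at any phase with $N_r\ge C_1L^2\Delta^{-2}\log(K/\delta)$, the largest coordinate of $\hat\mu_r$ is the best treatment with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
Put $j=\lceil\log_2K\rceil$, $q=\log(3Kj/\delta)$, and $\kappa=4eL\sqrt{(q+j)/N_r}$. For large $C_1$ we have $\kappa\le\Delta/16$. Let $\zeta_i$ be the vector of residuals $Y-\mu_X$ at the $i$th uses of the $K$ recommendations. Its mean is $\xi=g-P\mu$, and its sample average is $\bar\zeta=\hat g_r-\hat P_r\mu$. We claim that, with probability at least $1-\delta$ and for all $0\le k<j$,
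\[
\norm{H^j}_\infty\le\sqrt K\kappa^j\le\tfrac12,\qquad
\norm{H^kP^{-1}\xi}_\infty\le\kappa^kL\rho,\qquad
\norm{H^kP^{-1}(\bar\zeta-\xi)}_\infty\le\kappa^{k+1}.
\]
The first two bounds follow from Lemma~\ref{lem:powers} applied to~\eqref{eq:H}, with $G=I$ and with $G$ a multiple of $P^{-1}\xi$. For the third, apply it with power $k+1$ and $G=e_{K+1}$ to
\[
\begin{pmatrix}B_i&P^{-1}(\zeta_i-\xi)\\0&0\end{pmatrix},
\]
whose norm is at most $4L$. At most $3Kj$ events are involved. Now~\eqref{eq:inverse} gives
\[
\norm{\hat\mu_r-\mu}_\infty=\norm{\hat P_r^{-1}\bar\zeta}_\infty\le\frac{2(L\rho+\kappa)}{1-\kappa}<\frac\Delta2.\qedhere
\]
\end{proof}

\section{Lower Bounds}

We now show that the wait is unavoidable. The parameter $\gamma$ below is the factor by which each hidden generation enlarges the inverse.

\begin{theorem}[Cost of certification and deployment]\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $j\ge1$ be an integer, $L\ge128$, $1\le\gamma\le L/128$, and $0<\Delta\le1/20$. Put
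\[
J=\begin{cases}j&\text{for uniform exploration},\\ 2^j-1&\text{for arbitrary adaptive designs},\end{cases}
\]
and suppose that
\[
K^{1/J}\ge C_0\gamma^2\log^4K,\qquad
n\le c_0\,\frac{K^{1+1/J}L^2}{j^2\gamma^4\log^3K}.
\]
\begin{enumerate}[leftmargin=1.5em]
    \item \textbf{Certification.} For every strength certificate $U$ based on $n$ rounds, some environment in $\Mc(K,L,\Delta)$ has $\Pbb(U<L\gamma^j/4)\le1/5$.
    \item \textbf{Deployment.} Let $0<\rho\le1/10$ and $\Delta/\rho\le L\gamma^j/64$. For every $\rho$-safe procedure, there is an environment in $\Mc(K,L,\Delta)$ in which it deploys the best treatment by round $n$ with probability at most $1/5$.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section. Set
\[
\varepsilon=\frac4L,\qquad \alpha=\frac{128\gamma}L\le1,\qquad \eta=\frac1{16\gamma},\qquad
D=\lceil\log_2(100K)\rceil,\qquad R=\frac{4D^2}\eta .
\]

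\subsection{A Layered Compliance Network}

Let $d=\bigl\lfloor\bigl((K-1)/(2j+2)\bigr)^{1/J}\bigr\rfloor$. Since $(K-1)/(2j+2)\ge K/(8j)\ge K/8^J$, we have $d\ge K^{1/J}/16$. For $i=1,\dots,j$, put $d_i=d$ in the uniform case and $d_i=d^{2^{i-1}}$ in the adaptive case. In both cases $d_1\cdots d_j=d^J$.

Consider a butterfly graph with levels $0,\dots,j$, each a copy of $[d_1]\times\dots\times[d_j]$. A node at level $i-1$ has an edge to each of the $d_i$ nodes at level $i$ that agree with it outside coordinate $i$. Take $\lfloor(K-1)/((2j+2)d^J)\rfloor\ge1$ disjoint copies of this graph. Each level then has
\[
m\ge K/(16j)
\]
nodes. Call nodes at level $0$ \emph{roots} and nodes at levels below $j$ \emph{internal}. Each coordinate can change at only one step, so the descendants of a root form a tree. For a uniformly random root, a given node at level $i$ lies in its tree with probability $d_1\cdots d_i/m$.

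Give each node $v$ two labels $(v,+)$ and $(v,-)$ in $[K]$. At least one label remains. All remaining labels are perfectly complied with, and we call one of them $x^\star$.

Attach a number $\theta_{vv'}\ge-1$ to each edge $v\to v'$. Define a nonnegative matrix $T$ on the network labels by
\[
T_{(v,s),(v,s)}=\frac{1+\varepsilon}2,\qquad T_{(v,s),(v,-s)}=\frac{1-\varepsilon}2,
\]
and, for each edge from $v$ to a node $v'$ at level $i$,
\[
T_{(v,s),(v',s)}=\frac{1+\alpha\theta_{vv'}}{8d_i},\qquad T_{(v,s),(v',-s)}=\frac1{8d_i}.
\]
Other entries are zero. Let $P_\theta$ be $T$ with its rows normalized to sum to one, together with the identity on the remaining labels.

For an internal node $v$, let $\bar\theta_v$ be the average of $\abs{\theta_{vv'}}$ over its outgoing edges. Call $\theta$ \emph{benign} if $\bar\theta_v\le2\eta$ at every internal node. Call it \emph{harmful} if $\bar\theta_v\le2$ at every internal node and $\bar\theta_v\ge1/4$ at every internal node in the tree of some root.

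\begin{lemma}[Amplification]\label{lem:amp}
If $\theta$ is benign, then $L(P_\theta)\le L$. If $\theta$ is harmful, there is a vector $u$ supported on the network labels with
\[
\max_xu_x=\norm{u}_\infty=1,\qquad \norm{P_\theta u}_\infty\le\frac4{L\gamma^j},
\]
and hence $L(P_\theta)\ge L\gamma^j/4$.
\end{lemma}

\begin{proof}
Call a vector even if it has the form $u_{(v,s)}=f_v$, and odd if $u_{(v,s)}=sf_v$. The matrix $T$ preserves both subspaces. It acts on $f$ as $I+\Lambda$ in the even case and as $\varepsilon I+Q$ in the odd case, where $\Lambda$ and $Q$ are supported on edges and
\[
\Lambda_{vv'}=\frac{2+\alpha\theta_{vv'}}{8d_i},\qquad Q_{vv'}=\frac{\alpha\theta_{vv'}}{8d_i}.
\]
For benign or harmful $\theta$ we have $\norm{\Lambda}_\infty\le1/2$, so the row sums of $T$ lie in $[1,3/2]$.

If $\theta$ is benign, then $\norm{Q}_\infty\le\alpha\eta/4=\varepsilon/2$. The inverses of $I+\Lambda$ and $\varepsilon I+Q$ therefore have norms at most $2$ and $2/\varepsilon$. Taking the even or odd part of a vector does not increase its sup norm. Thus
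\[
L(P_\theta)\le\tfrac32\bigl(2+2/\varepsilon\bigr)=3+3L/4\le L.
\]

If $\theta$ is harmful, each internal node of the given tree has $\sum_{v'}\abs{Q_{vv'}}\ge\alpha/32=\gamma\varepsilon$. Because $Q^{j+1}=0$,
\[
(\varepsilon I+Q)^{-1}=\sum_{k=0}^j\varepsilon^{-k-1}(-Q)^k.
\]
Exactly one path leads from the root to each of its descendants at level $j$, so the corresponding entries involve no cancellation. Their absolute values sum to at least $\varepsilon^{-j-1}(\gamma\varepsilon)^j=L\gamma^j/4$. Hence some $f$ has $\norm{f}_\infty=1$ and $\norm{(\varepsilon I+Q)f}_\infty\le4/(L\gamma^j)$. Take $u_{(v,s)}=sf_v$. Its largest entry is $1$, and $\norm{P_\theta u}_\infty\le\norm{Tu}_\infty$.
\end{proof}

\subsection{Potential Rewards}

We use one observable law $\mathsf O_\theta$ for each $\theta$. Given $Z=z$, the treatment is drawn from row $z$ of $P_\theta$. Independently, the reward is Bernoulli with mean $1/2+\Delta$ if $z=x^\star$ and mean $1/2$ otherwise.

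\begin{lemma}[Two explanations of the same data]\label{lem:realize}
For every $\theta$, the law $\mathsf O_\theta$ arises from a homogeneous environment in which $x^\star$ is best with gap $\Delta$. If $\theta$ is harmful, $0<\rho\le1/10$, and $\Delta/\rho\le L\gamma^j/64$, it also arises from a $\rho$-homogeneous environment in which $x^\star$ is suboptimal.
\end{lemma}

\begin{proof}
Let $\mu^0_x=1/2+\Delta\I\{x=x^\star\}$. For the first claim, take Bernoulli potential rewards with means $\mu^0_x$, independent of $C$.

For the second, write $P=P_\theta$ and let $u$ be $2\Delta$ times the vector of Lemma~\ref{lem:amp}. Then $\norm{u}_\infty\le1/10$ and $\norm{Pu}_\infty\le\rho/8$. Put $\sigma_{(v,s)}=s$ on network labels and $\sigma_x=0$ elsewhere, and let $\bar\sigma=P\sigma$. We have $\abs{\bar\sigma_z}\le\varepsilon+\norm{Q}_\infty\le1/2$. For network labels $z,x$, define
\[
q_{zx}=-\frac{2(Pu)_z}{\rho}\cdot\frac{\sigma_x-\bar\sigma_z}{1-\bar\sigma_z^2},
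\qquad
p_{zx}=-4\Bigl(u_x+\frac\rho2\sigma_xq_{zx}\Bigr),
\]
and set both to zero for other pairs. Then $\abs{q_{zx}}\le1/2$ and $\abs{p_{zx}}\le4(1/10+1/40)=1/2$. Direct calculation gives
\[
\sum_xP_{zx}q_{zx}=0,\qquad \sum_xP_{zx}\sigma_xq_{zx}=-\frac{2(Pu)_z}\rho,\qquad \sum_xP_{zx}p_{zx}=0.
\]

Let $A_1,A_2$ be independent uniform signs carried by the unit. Given these signs, draw all the $C(z)$ and $Y(x)\in\{0,1\}$ independently, with
\begin{align*}
\Pbb(C(z)=x\mid A_1,A_2)&=P_{zx}(1+A_1p_{zx}+A_2q_{zx}),\\
\E[Y(x)\mid A_1,A_2]&=\mu_x^0+u_x+\frac{A_1}4+\frac\rho2\sigma_xA_2 .
\end{align*}
The bounds and identities above make these valid probabilities. The compliance matrix is $P$ and $\mu=\mu^0+u$. Some treatment has mean $1/2+2\Delta$, so $x^\star$ is suboptimal. Moreover,
\[
\E[Y(x)-Y(x')\mid C]-(\mu_x-\mu_{x'})=\frac\rho2(\sigma_x-\sigma_{x'})\,\E[A_2\mid C],
\]
which gives $\rho$-homogeneity. Finally,
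\[
\E[Y(x)\I\{C(z)=x\}]=P_{zx}\Bigl(\mu_x^0+u_x+\frac{p_{zx}}4+\frac\rho2\sigma_xq_{zx}\Bigr)=P_{zx}\mu_x^0,
\]
so the observable law is $\mathsf O_\theta$.
\end{proof}

\subsection{Hiding the Harmful Tree}

\begin{lemma}[Matching moments]\label{lem:moments}
There are laws $F_0,F_1$ on $[-1,R]$ whose moments agree up to order $D$, such that
\[
\int\abs{y}\,dF_0(y)\le\eta,\qquad \frac25\le\int\abs{y}\,dF_1(y)\le\frac32 .
\]
\end{lemma}

\begin{proof}
Let $y_k=4k^2/\eta\ge64$ and $\omega(y)=y(y^2-1)\prod_{k=1}^D(1-y/y_k)$. Place the signed mass $w(y)=1/\omega'(y)$ at each of the $D+3$ roots of $\omega$. By Lagrange interpolation, $w$ annihilates all polynomials of degree at most $D+1$. We have $w(0)=-1$, $w(1)\ge1/2$, and $w(-1)>0$. Also,
\[
\abs{\omega'(y_k)}=(y_k^2-1)\prod_{l\ne k}\Bigl|1-\frac{k^2}{l^2}\Bigr|
=(y_k^2-1)\frac{(D-k)!\,(D+k)!}{2\,(D!)^2}\ge\frac{y_k^2-1}2 .
\]
It follows that $\sum_ky_k\abs{w(y_k)}\le\sum_k2.1/y_k\le\eta$. The positive and negative parts of $w$ thus have a common mass in $[1,5/4]$. Normalize the negative part to obtain $F_0$ and the positive part to obtain $F_1$. The first absolute moment of $F_0$ is at most $\eta$. That of $F_1$ is at least $(1/2)/(5/4)$ and at most $1+\eta$.
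\end{proof}

Define two experiments. In both, choose a root uniformly at random, draw the edge values independently given the root, and run the learner for $n$ rounds on $\mathsf O_\theta$. In experiment $0$, every edge value has law $F_0$. In experiment $1$, edges in the tree of the chosen root have law $F_1$ and all others have law $F_0$.

\begin{lemma}[Indistinguishability]\label{lem:hide}
For suitable $c_0,C_0$, the vector $\theta$ is benign with probability at least $0.99$ in experiment $0$ and harmful with probability at least $0.99$ in experiment $1$. The two laws of the learner's transcript, including its private randomness, are within total variation distance $0.07$.
\end{lemma}

\begin{proof}
Apply the multiplicative Chernoff bound to the variables $\abs{\theta_{vv'}}/R\in[0,1]$. Each internal node violates its required bounds on $\bar\theta_v$ with probability at most
\[
2\exp\Bigl(-\frac{d\eta}{18R}\Bigr)=2\exp\Bigl(-\frac{d\eta^2}{72D^2}\Bigr).
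\]
Since $d\ge C_0\gamma^2\log^4K/16$, a union bound proves the first claim for large $C_0$.

\emph{Poisson lists.} Put
\[
h=\frac{D}{4e\alpha^2R^2}=\frac{L^2}{2^{28}e\,\gamma^4D^3},\qquad M_i=4hd_i .
\]
Because $L\ge\gamma$, a large $C_0$ ensures $M_i\ge12\log(100K)$ for all $i$. For a recommendation $z$ at level $i-1$, generate its list of treatments as follows. Draw independent Poisson counts with means $M_iT_{zx}$, arrange the resulting treatments in uniformly random order, and continue with i.i.d.\ draws from row $z$ of $P_\theta$. Given $\theta$, the whole list is i.i.d.\ from that row. Call its initial Poisson part the \emph{prefix}. The prefix length is Poisson with mean at least $M_i$, so it is below $M_i/2$ with probability at most $e^{-M_i/8}$. The probability that any prefix is this short is at most $0.01$.

\emph{One edge.} An edge value $y$ affects only two counts, one in each row of the edge's initial node. They are independent Poisson variables with mean $h(1+\alpha y)/2$. Let $\phi_y$ be their joint likelihood ratio against $y=0$. Under the law at $y=0$, we have $\E[\phi_y\phi_{y'}]=\exp(h\alpha^2yy')$. Therefore
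\begin{align*}
\E\Bigl(\int\phi_y\,d(F_1-F_0)(y)\Bigr)^2
&=\sum_{k>D}\frac{(h\alpha^2)^k}{k!}\Bigl(\int y^k\,d(F_1-F_0)(y)\Bigr)^2\\
&\le4\sum_{k>D}\frac{(D/4e)^k}{k!}\le4\sum_{k>D}4^{-k}.
\end{align*}
By Cauchy--Schwarz, the two mixture laws of this pair of counts are within total variation distance $2^{-D}$.

\emph{Coupling.} Use the same root, reward lists, and private randomness in both experiments. Use the same treatment lists for all rows except those at internal nodes of the chosen tree. The tree has fewer than $K$ edges, and different edges give independent counts. The prefixes of its rows can therefore be made identical except with probability $K2^{-D}\le0.01$.

Say that a recommendation at level $i-1$ is \emph{heavy} if it is issued more than $M_i/2$ times in experiment $0$. If the prefixes agree, none is short, and no recommendation in the tree is heavy, then the transcripts coincide. It remains to show that the tree contains a heavy recommendation with probability at most $0.05$. For small $c_0$, the assumption on $n$ gives
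\[
n\le\frac{hdK}{160j^2}.
\]

\emph{Uniform exploration.} Here every $M_i$ equals $M=4hd$, and the number of uses of a recommendation is binomial with mean at most $M/4$. Some recommendation is heavy with probability at most $Ke^{-M/12}\le0.01$.

\emph{Arbitrary designs.} At most $2n/M_i$ recommendations at level $i-1$ are heavy. In experiment $0$ the root is independent of the transcript, so each lies in the tree with probability $d_1\cdots d_{i-1}/m$. In this case $d_i=d\cdot d_1\cdots d_{i-1}$, and the probability in question is at most
\[
\sum_{i=1}^j\frac{2n}{4hd_i}\cdot\frac{d_1\cdots d_{i-1}}m=\frac{jn}{2hdm}\le\frac{8j^2n}{hdK}\le0.05.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For Item~1 let $\mathcal A$ be the event $U<L\gamma^j/4$. For Item~2 let it be the event that $x^\star$ is deployed by round $n$. If $\theta$ is harmful, then $\mathcal A$ has probability at most $0.1$ under $\mathsf O_\theta$. In Item~1 this follows from validity of $U$, Lemma~\ref{lem:amp}, and the first part of Lemma~\ref{lem:realize}. In Item~2 it follows from safety and the second part of Lemma~\ref{lem:realize}.

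By Lemma~\ref{lem:hide}, $\mathcal A$ has probability at most $0.11$ in experiment $1$, and hence at most $0.18$ in experiment $0$. Some benign $\theta$ therefore gives it probability at most $0.18/0.99<1/5$. By Lemmas~\ref{lem:amp} and~\ref{lem:realize}, this $\mathsf O_\theta$ arises from an environment in $\Mc(K,L,\Delta)$ whose best treatment is $x^\star$.
\end{proof}

\begin{remark}[Balanced adaptive designs]
The case $J=j$ uses uniformity only to rule out heavy recommendations. It applies equally to every adaptive design that issues each recommendation at most $2hd$ times. A design can beat the exponent $1+1/j$ only by allocating its rounds very unevenly.
\end{remark}

\section{Consequences for Certified Treatment Learning}

We first combine the bounds for a positive tolerance.

\begin{corollary}[The hierarchy]\label{cor:hierarchy}
Fix an integer $j\ge1$, $L\ge128$, $0<\Delta\le1/20$, and $\rho>0$ with
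\[
16(L+1)^j\le\frac\Delta\rho\le2\Bigl(\frac L{128}\Bigr)^{j+1}.
\]
As $K\to\infty$, with constants depending on $j,L,\Delta$,
\[
\frac{K^{1+1/j}}{\log^3K}\lesssim\nunif\lesssim K^{1+1/j}\log K,
\qquad
\nany\gtrsim\frac{K^{1+1/(2^j-1)}}{\log^3K}.
\]
The range contains $\Delta/\rho=L^\beta$ whenever $j<\beta<j+1$ and $L$ is large enough in terms of $\beta$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:upper} with $\delta=1/10$ and Theorem~\ref{thm:lower} with $\gamma=L/128$.
\end{proof}

Throughout this range, Proposition~\ref{prop:find} finds the best treatment in $\mathcal O(K\log K)$ rounds. The polynomial excess is therefore the cost of verifying the answer.

\begin{corollary}[Any tolerance changes the exponent]\label{cor:any}
Fix $L\ge256$, $0<\Delta\le1/20$, and $\rho>0$. There is $a>0$ such that $\nany\ge K^{1+a}$ for all large $K$. For $\rho=0$ and the same $L,\Delta$, we have $\nunif\le K^{1+o(1)}$.
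\end{corollary}

\begin{proof}
Since $\nany$ is nondecreasing in $\rho$, we may assume $\rho\le1/10$. Apply Theorem~\ref{thm:lower} with $\gamma=2$ and any $j$ such that $2^jL\ge64\Delta/\rho$. For $\rho=0$, Theorem~\ref{thm:upper} applies with every $j$.
\end{proof}

We now return to the original algorithm. With one context, its compliance radius is
\[
a_r=\sqrt{\frac{2\log\bigl(2^KK(r+1)^2/\delta\bigr)}{N_{\min}}},
\]
where $N_{\min}\ge1$ is the smallest number of uses of a recommendation. It certifies when $L(\hat P)a_r\le1/2$ and concludes that $L(P)\le2L(\hat P)$~\cite[Proposition~6.2]{brace}. Below we take its $\delta$ to be a small enough constant.

\begin{remark}[The stated rate of BRACE]
Since $L(\hat P)\ge1$ and $N_{\min}\le t/K$, BRACE cannot certify before round $t=8K^2\log2$, even under perfect compliance. Until then its structural intervals are all $[0,1]$ and it cannot stop. The rate $\tilde{\mathcal O}(KL^2/\Delta^2)$ in \cite[Theorem~6.3]{brace} therefore does not hold for the radii given there. This does not affect the validity of its intervals.
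\end{remark}

For a certificate of this accuracy, the quadratic cost is necessary.

\begin{corollary}[Accurate certificates]\label{cor:brace}
Let $L\ge2048$ and $0<\Delta\le1/20$, and let $K$ exceed an absolute constant. Under any adaptive design, a strength certificate with $\Pbb(U\le3L)\ge2/3$ throughout $\Mc(K,L,\Delta)$ needs $\Omega(K^2L^2/\log^3K)$ rounds. The certificate of BRACE achieves this accuracy in $\tilde{\mathcal O}(K^2L^2)$ rounds.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower} with $j=1$ and $\gamma=16$. After $\tilde{\mathcal O}(K^2L^2)$ uniform rounds, with high probability $\norm{\hat P-P}_\infty\le a_r\le1/(4L)$, by \cite[Lemma~6.1]{brace} and a Chernoff bound for $N_{\min}$. The Neumann series then gives $L(\hat P)\le4L/3$. The test passes and $2L(\hat P)\le3L$.
\end{proof}

Finally, we ask how far the same architecture can be improved under exact homogeneity. Call a procedure \emph{certify-then-invert} if it
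\begin{enumerate}[leftmargin=2em]
    \item explores uniformly;
    \item maintains bounds $U_t$ with $\Pbb(\forall t,\ U_t\ge L(P))\ge9/10$ in every homogeneous environment;
    \item deploys at round $t$ only if $U_t\sqrt{K/t}\le1$.
\end{enumerate}
The last condition says that the certified amplification, multiplied by the sampling scale of one recommendation, is within the range of the rewards. BRACE and Algorithm~1 both qualify, because their radii are at least $\sqrt{K/t}$. Let $\ncert$ be defined as $\nunif$ at $\rho=0$, with the procedure restricted to this class.

\begin{corollary}[The limit of certify-then-invert]\label{cor:exact}
Fix $0<\Delta\le1/20$. If $K,L\to\infty$ with $\log L=o(\log K)$, then
\[
\ncert=K\exp\Bigl((1+o(1))\sqrt{2\log K\log L}\Bigr),
\]
and Algorithm~1 attains this. In particular, $\ncert/(KL^2\log^bK)\to\infty$ for every fixed $b$.
\end{corollary}

\begin{proof}
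Let $\psi=\sqrt{2\log K\log L}$ and $j=\lceil\psi/(2\log L)\rceil$. Then $j\to\infty$, and
\[
\frac{\log K}j=(1+o(1))\psi,\qquad j\log L=\Bigl(\frac12+o(1)\Bigr)\psi,\qquad j+\log L+\log\log K=o(\psi).
\]
Theorem~\ref{thm:upper} with this $j$ gives the upper bound.

For the lower bound, fix $a\in(0,1)$ and let $n=\lfloor Ke^{(1-a)\psi}\rfloor$. The statistic $U=\min_{t\le n}U_t$ is a strength certificate. Take $\gamma=L/128$. For large $K$, deployment by round $n$ implies
\[
U\le\sqrt{n/K}\le e^{(1-a)\psi/2}<L\gamma^j/4 .
\]
The first condition of Theorem~\ref{thm:lower} eventually holds with $J=j$, and its bound on the number of rounds is $Ke^{(1+o(1))\psi}\ge n$. Hence in some environment of $\Mc(K,L,\Delta)$ the procedure deploys by round $n$ with probability at most $1/5$.
\end{proof}

\begin{remark}[Scope of the two barriers]
Corollary~\ref{cor:exact} concerns one architecture. It does not constrain a procedure that trusts exact homogeneity and bounds its error without passing through $L(P)$. Corollary~\ref{cor:any} applies to every procedure, and shows that any near-linear method must give up safety at each fixed positive tolerance. Since one context is a special case of the finite-context model, both barriers also apply to worst-case guarantees for that model.
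\end{remark}

\section{Conclusion}

With many treatments, verifying that an instrument is strong can cost polynomially more than using it. Under uniform exploration and for large fixed $L$, the exponent of $K$ is $1+1/j$, where $j$ counts the powers of $L$ that fit between the tolerance and the gap, away from the transitions. Reducing one confidence radius lets BRACE attain each of these exponents without knowing $L$, $\Delta$, or $j$. For unrestricted designs we have settled the first step and shown that every later exponent exceeds one. Their exact values remain open, beginning with the second step, where our bounds are $4/3$ and $3/2$.

\end{document}
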